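# The memory limit of continuously dissipative quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local loss gives a spin network the fading memory needed for quantum reservoir computing. We determine how long that memory can last. Consider $N$ spins, each losing excitations at rate $\gamma$ and gaining them at rate $\nu\gamma$, under an arbitrary static Hamiltonian of norm at most $JN$. We prove that the longest possible mixing time $T$ satisfies

$$\ln(\gamma T)=\Theta\big(N\min\{N,\ \ln(J/\gamma),\ \ln(1/\nu)\}\big)$$

whenever the minimum exceeds an absolute constant. In particular, every reservoir with local loss forgets within a time $2^{N^2+O(N\ln N)}/\gamma$, however it is driven, and the exponent $N^2$ is attained even by static few-body Hamiltonians. The law also holds for quantum information. With no measurements, fresh ancillas or engineered dissipation, a static Hamiltonian can protect a number of qubits proportional to $N$ from spontaneous emission for a time $e^{\Theta(N^2)}/\gamma$. This exceeds the exponential limit known for noisy circuits.

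## 1 Introduction

An environment destroys information, but it also removes entropy, and this can be used for computation [1]. Quantum reservoir computing depends on both effects. A driven quantum system must retain its recent inputs and forget its initial state [2, 3].

Sannia, Martínez-Peña, Soriano, Giorgi and Zambrini [4] proposed to obtain this balance from continuous dissipation: the input modulates the Hamiltonian, and every spin decays at the same rate $\gamma$. Their proofs of the echo state property and of universality require each input to be held for longer than a mixing time. From simulations of three to six spins with random Ising couplings, they suggested that this time is at most of order $N/\gamma$. This raises a basic question about loss as a resource: how long can $N$ lossy spins remember, if the Hamiltonian may be chosen freely?

For depolarizing noise, Pastawski, Kay, Schuch and Cirac showed that the answer is $\Theta(\ln N)$ [5]. For amplitude damping they anticipated an exponential lifetime. In discrete time, Ben-Or, Gottesman and Hassidim used damping as a refrigerator to sustain long computations [6], and Fawzi, Müller-Hermes and Shayeghi proved a limit of $e^{O(N)}$ steps [7]. Recently, Baumann, Stein and Linnhoff-Popien determined how the memory of depolarized discrete-time reservoirs scales with the supply of fresh qubits, and obtained exponential memory with damping [8].

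The discrete upper bounds say nothing in continuous time, because the forgetting rate they give vanishes with the step length. Continuous-time protection has been studied through capacities at a fixed storage time [9] and with engineered recovery [10]. The closest work is by Wolff, Malz and Trivedi [11], who characterized the dissipators that are contractive under every time-dependent Hamiltonian. Local loss meets their criterion. Their rates deteriorate very rapidly with the Hilbert space dimension, and they leave the optimal rates as an open problem.

Here we solve this problem for local loss, up to the constant in the exponent, and we find the dependence on coupling strength and temperature. The lifetime is exponential when the energy per spin is bounded or the temperature is fixed and positive. Otherwise it can be super-exponential, up to a ceiling of $e^{\Theta(N^2)}$.

Section 2 defines the model, and Sec. 3 states the memory law and the upper bounds. Section 4 presents the memories that attain them. Physical requirements are discussed in Sec. 5 and conclusions in Sec. 6. The main proofs are in the appendices.

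## 2 Quantum reservoirs

Let $\sigma_i=|0\rangle\langle1|$ act on spin $i$. We consider

$$\dot\rho=\mathcal L_t\rho=-i[H(t),\rho]+\gamma\sum_{i=1}^N\big(\mathcal D[\sigma_i]+\nu\,\mathcal D[\sigma_i^\dagger]\big)\rho,\tag{1}$$

where $\mathcal D[B]\rho=B\rho B^\dagger-\frac12\{B^\dagger B,\rho\}$ and $\nu\in[0,1]$ is the Boltzmann factor of the bath. The Hamiltonian is piecewise constant, with pieces as short as desired. In a reservoir computer it equals $H(s_k)$ during the $k$-th interval of length $\Delta t$, where $s_k\in[0,1]$ is the input. The model of Ref. [4] has $\nu=0$ and

$$H(s)=\sum_{i<j}J_{ij}\sigma_i^x\sigma_j^x+h\sum_i\sigma_i^z+h(1+s)\sum_i\sigma_i^x,\qquad |J_{ij}|\le J_s.\tag{2}$$

We measure the memory left by a channel $\Phi$ through its contraction coefficient

$$\eta(\Phi)=\max_{\rho,\rho'}\tfrac12\|\Phi(\rho)-\Phi(\rho')\|_1 .$$

This coefficient is submultiplicative, and it limits the dependence of every readout on the initial state. The mixing time of a static generator is the first time at which $\eta(e^{t\mathcal L})\le1/2$.

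We write $T(N,J,\nu)$ for the supremum of the mixing time over static Hamiltonians with $\|H\|\le JN$. The values $J=\infty$ and $\nu=0$ are allowed. The three resources enter through

$$\mu=\min\{N,\ \ln(J/\gamma),\ \ln(1/\nu)\}.$$

## 3 Memory law

Our main result is the following.

**Theorem 1**: *There are absolute constants $c,C,\mu_0>0$ such that, whenever $\mu\ge\mu_0$,*

$$e^{cN\mu}\le\gamma\,T(N,J,\nu)\le e^{CN\mu}.$$

The upper bound combines three estimates, proved in Appendix A. They also apply to driven reservoirs.

**Theorem 2**: *Let $\Phi$ be the evolution under Eq. (1) over an interval of length $\tau$, and let $\delta=1-\eta(\Phi)$.*

*(a) If $\tau=1/\gamma$, then $\delta\ge(2^{N+12}N^2)^{-N}$ for every $H(t)$.*

*(b) If $H$ is constant on the interval, $\|H\|\le JN$ and $\tau\le1/(J+\gamma)$, then $\delta\ge(2^{-26}\gamma\tau)^N$.*

*(c) If $\tau=1/\gamma$, then $\delta\ge(\nu/e^3)^{32N}$ for every $H(t)$.*

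Since the mixing time is at most $\tau\lceil1/\delta\rceil$, the upper bound of Theorem 1 follows.

Part (a) gives an explicit washout time for every input encoding and every $\Delta t>0$. Two reservoirs that receive the same last $j$ inputs end at trace distance at most

$$\exp\big[-\lfloor j\gamma\Delta t\rfloor\,(2^{N+12}N^2)^{-N}\big].$$

The echo state therefore exists and is a uniform limit of functions of finitely many inputs. If $H(s)$ is continuous, the reservoir has fading memory. For the Ising model (2), part (b) applies with $J=NJ_s/2+3|h|$. At fixed $J_s,h,\gamma,\Delta t$ it gives a washout time $N^{O(N)}$ for all couplings and inputs.

## 4 Memory tasks

### 4.1 Storing a bit

The origin of the exponent $N^2$ is easiest to see for a classical bit. One value is the vacuum, which is stationary. The other is a bit string with about $N/2$ excitations, which must be kept away from the vacuum.

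Half-filled strings outnumber those with a smaller fraction of excitations by an exponential factor. We couple each string of low weight to a large set of half-filled strings of its own. After a loss, the Hamiltonian spreads the state over that set. The next loss then almost always finds the system at half filling, and the descent starts again. Reaching the vacuum requires of order $N$ consecutive events, each of probability $e^{-\Omega(N)}$.

Appendix B makes this argument rigorous.

**Theorem 3**: *At zero temperature,*

$$(4/e)^{N^2/4}\,N^{-O(N)}\le\gamma\,T(N,\infty,0)\le2^{N^2}N^{O(N)}.$$

*Moreover, there are constants $q$ and $c>0$ such that, for all large $N$, some static Hamiltonian whose terms each act on at most $q$ spins has mixing time at least $e^{cN^2}/\gamma$.*

### 4.2 Storing and processing qubits

For quantum information, the emitted excitations must also reveal nothing about the stored state. We let each excitation carry one qubit of an error-correcting code together with a label that takes many values. A loss erases the qubit, which creates a syndrome. It also removes the label, which frees more space than the syndrome occupies.

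Once a fixed fraction of the excitations has been lost, the damaged states span a space exponentially smaller than the undamaged one. The mechanism of Sec. 4.1 then applies. Appendix C carries this out at finite coupling strength and temperature.

**Theorem 4**: *There are absolute constants $c,\mu_0>0$ such that, whenever $\mu\ge\mu_0$, there exist*

- *a subspace $\mathsf L\otimes\mathsf G$ of the $N$ spins, where $\mathsf L$ has at least $cN$ qubits,*
- *a state $\omega$ on $\mathsf G$ and a decoding channel $\mathcal R$,*
- *a static Hamiltonian $H$ with $\|H\|\le JN$,*

*with the following property. Let $H_L(t)$ be any drive on $\mathsf L$ and $\mathcal U_t$ its noiseless evolution. Let $\Phi_t$ be the evolution under Eq. (1) with Hamiltonian $H+H_L(t)\otimes1_{\mathsf G}$. Then*

$$\mathcal R\,\Phi_t(\,\cdot\otimes\omega)=(1-p_t)\,\mathcal U_t+p_t\Psi_t,\qquad p_t\le(1+\gamma t)\,e^{-cN\mu},$$

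*where $\Psi_t$ is a channel.*

Taking $H_L=0$ and two orthogonal logical states gives $\eta(\Phi_t)\ge1-2p_t$. Hence $\gamma T\ge e^{cN\mu}/4-1$, which completes the proof of Theorem 1 after adjusting the constants.

The drive $H_L$ may depend on the input. A lossy reservoir can therefore emulate any lossless input-driven system of $cN$ qubits for a time $e^{\Omega(N\mu)}/\gamma$. For example, a single logical qubit with $H_L(s)=\pi s\,\sigma^x/(2\Delta t)$ holds the parity of all binary inputs received during that time.

At zero temperature and with unrestricted $H$, Theorems 2 and 4 show that

$$N=\Theta\big(k+\sqrt{\ln\gamma t}\,\big)$$

spins are necessary and sufficient to keep $k\ge1$ qubits for a time $t\ge1/\gamma$ with a fixed small error. A circuit with fixed noise per step needs $\Omega(k+\ln t)$ qubits for $t$ steps [7].

## 5 Experimental feasibility

Theorem 1 specifies the cost of a long memory. For static Hamiltonians, a super-exponential lifetime is possible exactly when both $J/\gamma$ and $1/\nu$ diverge with $N$. Polynomial growth of both gives $N^{\Theta(N)}$, and the ceiling $e^{\Theta(N^2)}$ requires exponential growth.

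The constructions establish optimality within Eq. (1) and are not device proposals. That equation assumes that the dissipator is unaffected by the Hamiltonian, which is demanding at large couplings. Encoding and decoding are ideal, as in Refs. [5, 7]. The Hamiltonian of Theorem 4 is nonlocal, and we have made no attempt to optimize its very large constants. The few-body Hamiltonian of Theorem 3 has no geometric locality, and we do not bound its couplings. The upper bounds hold for every system described by Eq. (1).

## 6 Discussion and Conclusions

We have determined the longest memory compatible with uniform local loss as a function of size, coupling strength and temperature. A single classical bit and an extensive number of qubits obey the same law. The dissipation sets the limit, and it also supplies all the entropy removal needed to attain it.

In particular, a mixing time of order $N/\gamma$ does not follow from uniform loss and few-body interactions. The scaling observed in Ref. [4] may still hold for typical Ising couplings, but a proof must use their structure.

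At $\nu=0$ and $J=\infty$, our bounds place $N^{-2}\log_2(\gamma T)$ asymptotically between $0.139$ and $1$. The exact constant remains open. So does the question of whether geometrically local static Hamiltonians can attain the law.

## Appendix A: Proof of the forgetting bounds

In the appendices we set $\gamma=1$ and write

$$\sigma_S=\prod_{i\in S}\sigma_i,\qquad \hat n=\sum_i\sigma_i^\dagger\sigma_i,\qquad \Gamma=\hat n+\nu(N-\hat n),\qquad G=-iH-\Gamma/2 .$$

Thus $\hat n\le\Gamma\le N$. The dimension is $d=2^N$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

### A.1 Overlap of two states

The maximum defining $\eta$ is attained on pure states. Hence there are unit vectors $\psi,\phi$ and an operator $0\le O\le1$ with

$$\delta=\langle\psi|\Phi^*(O)|\psi\rangle+\langle\phi|\Phi^*(1-O)|\phi\rangle.\tag{3}$$

Let $O_t$ be the Heisenberg evolution of $O$ over the last $t$ units of the interval. Then $O_0=O$, $O_\tau=\Phi^*(O)$, and

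$$\dot O_t=i[H,O_t]+\sum_i\big(\sigma_i^\dagger O_t\sigma_i+\nu\,\sigma_iO_t\sigma_i^\dagger\big)-\tfrac12\{\Gamma,O_t\}.\tag{4}$$

This evolution is positive and unital, so the smallest eigenvalue never decreases. By Eq. (3), both $O_t$ and $1-O_t$ have smallest eigenvalue at most $\delta$ for all $t\le\tau$.

The next lemma is a variant of a tensorization argument in Ref. [7].

**Lemma 1**: *For any unit vectors $\xi,\xi'$ and any $0\le O\le1$, there are sets $S,S'$ with*

$$\|O^{1/2}\sigma_S\xi\|+\|(1-O)^{1/2}\sigma_{S'}\xi'\|\ge12^{-N/2}.$$

*Proof:* For a $2\times2$ matrix $X$,

$$\sum_{B\in\{1,\sigma,\sigma^\dagger,\sigma^\dagger\sigma\}}|\mathrm{Tr}\,BX|^2=|X_{00}+X_{11}|^2+|X_{01}|^2+|X_{10}|^2+|X_{11}|^2\ge\tfrac13\|X\|_2^2 .$$

Smallest singular values multiply under tensor products. Applying the $N$-fold inequality to $|\xi\rangle\langle\xi'|$ gives

$$\sum_{S,S'}|\langle\sigma_{S'}\xi',\sigma_S\xi\rangle|^2\ge3^{-N}.$$

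One of these $4^N$ inner products has modulus at least $12^{-N/2}$. Insert $O+(1-O)$ in it and apply the Cauchy–Schwarz inequality to each term. $\blacksquare$

### A.2 Arbitrary Hamiltonians

The idea is to follow the logarithm of a determinant, which no Hamiltonian can change. It is a matrix analogue of the logarithmic estimate in Moser's Harnack inequality [12].

Put $\varepsilon=(2^{N+12}N^2)^{-N}$ and suppose that $\delta\le\varepsilon$. The operators $A_t=O_t+\varepsilon$ and $A'_t=1-O_t+\varepsilon$ solve Eq. (4) and have spectra in $[\varepsilon,2]$. The commutator does not contribute to $\mathrm{Tr}\,A_t^{-1}\dot A_t$, and the gain term is nonnegative. Therefore

$$\frac{d}{dt}\ln\det A_t\ge\sum_i\|A_t^{1/2}\sigma_iA_t^{-1/2}\|_2^2-Nd,$$

and likewise for $A_t'$.

Each log-determinant changes by at most $d\ln(2/\varepsilon)$ on $[0,1]$. Adding the two inequalities and integrating, we find a time $t$ at which, for all $i$ and for both $A=A_t$ and $A=A_t'$,

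$$\|A^{1/2}\sigma_iA^{-1/2}\|^2\le M:=2d\big(N+\ln(2/\varepsilon)\big)\le24N^22^N .$$

Multiplying these operators gives $\|A^{1/2}\sigma_S\xi\|^2\le M^N\|A^{1/2}\xi\|^2$ for all $S$ and $\xi$.

Let $\xi$ and $\xi'$ be lowest eigenvectors of $O_t$ and $1-O_t$. For all $S,S'$ we then have

$$\|O_t^{1/2}\sigma_S\xi\|^2\le2\varepsilon M^N,\qquad\|(1-O_t)^{1/2}\sigma_{S'}\xi'\|^2\le2\varepsilon M^N .$$

Lemma 1 yields $1\le8\varepsilon(12M)^N\le8(288/4096)^N<1$. This contradiction proves Theorem 2(a). $\blacksquare$

### A.3 Bounded Hamiltonians

Here $\tau\le1$ and $\|G\|\tau\le N$. The operator $e^{G\tau}$ is a contraction, and $\|e^{G\tau}\xi\|^2\ge e^{-N}$ for every unit vector $\xi$.

Apply Lemma 1 to the normalizations of $e^{G\tau}\psi$ and $e^{G\tau}\phi$. After exchanging $(\psi,O)$ with $(\phi,1-O)$ if necessary, there is a set $S$, of size $w$, with

$$\|O^{1/2}\sigma_Se^{G\tau}\psi\|^2\ge\tfrac14(12e)^{-N}.\tag{5}$$

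This is the amplitude for $w$ simultaneous losses at the end of the interval. We use analyticity to transfer the bound to losses at separate times.

In the quantum jump expansion of $\Phi$, keep only the terms with one loss on each spin of $S$ and no other jump. Let $t_i$ be the time from the loss on spin $i$ to the end of the interval. For $t_{i_1}\le\dots\le t_{i_w}$ the Kraus operator is

$$K(\mathbf t)=e^{Gt_{i_1}}\sigma_{i_1}e^{G(t_{i_2}-t_{i_1})}\sigma_{i_2}\cdots\sigma_{i_w}e^{-Gt_{i_w}}\,e^{G\tau}.$$

The omitted terms are completely positive, so Eq. (3) gives

$$\int_{[0,\tau]^S}\|O^{1/2}K(\mathbf t)\psi\|^2\,d\mathbf t\le\delta.$$

For complex $\lambda$, define $K(\lambda\mathbf t)$ by the same formula, with the ordering of $\mathbf t$, and set

$$f(\lambda)=\tau^{-w}\int_{[0,\tau]^S}O^{1/2}K(\lambda\mathbf t)\psi\,d\mathbf t .$$

This function is entire and satisfies $\|f(\lambda)\|\le e^{2N|\lambda|}$. Its value $f(0)$ is the vector in Eq. (5). For real $\lambda\in[1/9,1]$ it is an average over $[0,\lambda\tau]^S$, so Jensen's inequality gives $\|f(\lambda)\|^2\le(9/\tau)^N\delta$.

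Substitute $\lambda=\frac59+\frac29(\zeta+\zeta^{-1})$. The circle $|\zeta|=1$ maps onto $[1/9,1]$, the point $\zeta=-2$ maps to $0$, and $|\lambda|\le3/2$ on $|\zeta|=4$. Hadamard's three-circles theorem with radii $1,2,4$ gives

$$\|f(0)\|^4\le e^{6N}(9/\tau)^N\delta.$$

Together with Eq. (5), this yields $\delta\ge\frac1{16}(1296\,e^8)^{-N}\tau^N\ge(2^{-26}\tau)^N$, which is Theorem 2(b). $\blacksquare$

### A.4 Positive temperature

We follow a mean whose exponent varies in time, as in reverse hypercontractivity [13], which Ref. [8] applied to depolarized reservoirs.

Let $\mathbb E=d^{-1}\mathrm{Tr}$ and $\mathrm{Ent}(A)=\mathbb E(A\ln A)-\mathbb EA\,\ln\mathbb EA$. We use the logarithmic Sobolev inequality for qubits, which is the differential form of the hypercontractivity theorem of Ref. [14]. It states that a positive operator $F=\sum_P\hat F_PP$, expanded in Pauli strings of weight $|P|$, satisfies

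$$\mathrm{Ent}(F^2)\le2\sum_P|P|\,\hat F_P^2 .$$

A string that is nontrivial at site $i$ anticommutes with $\sigma_i^x$ or $\sigma_i^y$. Consequently

$$\mathrm{Ent}(F^2)\le\frac1{2d}\sum_i\big(\|[\sigma_i^x,F]\|_2^2+\|[\sigma_i^y,F]\|_2^2\big)=\frac1d\sum_i\big(\|[\sigma_i,F]\|_2^2+\|[\sigma_i^\dagger,F]\|_2^2\big).\tag{6}$$

Let $A_t>0$ solve Eq. (4). At a given time, denote its eigenvalues by $a_k$ and its eigenvectors by $u_k$. The matrix

$$W_{jk}=\sum_i\big(|\langle u_j,\sigma_iu_k\rangle|^2+|\langle u_j,\sigma_i^\dagger u_k\rangle|^2\big)$$

is symmetric and has row sums $N$. Let $\langle\cdot\rangle$ be the average over pairs $(j,k)$ with probabilities $W_{jk}a_k^p/(N\sum_la_l^p)$, and put $x=\ln(a_j/a_k)$.

Define $\Lambda(p,t)=p^{-1}\ln\mathbb EA_t^p$, which extends smoothly to $p=0$. Equation (4) gives $\langle u_k,\dot A_tu_k\rangle\ge\nu\sum_jW_{jk}a_j-Na_k$, so

$$\partial_t\Lambda\ge N\big(\nu\langle e^x\rangle-1\big).$$

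For $F=A_t^{p/2}$, the right side of Eq. (6) equals $d^{-1}\sum_{j,k}W_{jk}(a_j^{p/2}-a_k^{p/2})^2$. By symmetry this is twice the sum over pairs with $x>0$. Using $(e^{px/2}-1)^2\le p^2x^2e^{|p|x}/4$ for such pairs, we obtain

$$\partial_p\Lambda=\frac{\mathrm{Ent}(A_t^p)}{p^2\,\mathbb EA_t^p}\le\frac N2\big\langle x_+^2e^{|p|x}\big\rangle,\qquad x_+=\max(x,0).$$

Now set $\kappa=3+\ln(1/\nu)$ and $p(t)=(1-2t)/\kappa$ for $0\le t\le1$. Then

$$\frac d{dt}\Lambda(p(t),t)\ge N\big\langle\nu e^x-1-\kappa^{-1}x_+^2e^{x/\kappa}\big\rangle .$$

For $x=\kappa y\ge0$, the last term has magnitude $\kappa y^2e^y$. If $y\le2$, this is at most $4e^2\kappa$. If $y\ge2$, it is at most $e^{3+\kappa(y-1)}=\nu e^x$, as one sees by comparing the values at $y=2$ and the logarithmic derivatives. The derivative of $\Lambda$ is therefore at least $-N(1+4e^2\kappa)\ge-30N\kappa$.

At the endpoints,

$$\Lambda(1/\kappa,0)\ge\ln\|A_0\|-N\kappa\ln2,\qquad\Lambda(-1/\kappa,1)\le\ln\lambda_{\min}(A_1)+N\kappa\ln2 .$$

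Hence $\lambda_{\min}(A_1)\ge e^{-31.4N\kappa}\|A_0\|$. By continuity this holds for all $A_0\ge0$. One of $O$ and $1-O$ has norm at least $1/2$, so Eq. (3) gives $\delta\ge e^{-32N\kappa}$. This is Theorem 2(c). $\blacksquare$

## Appendix B: Proof of the classical memory bound

The upper bound in Theorem 3 follows from Theorem 2(a). For the lower bounds we take $\nu=0$ and $N=2n$, leaving one spin idle if $N$ is odd.

### B.1 Hopping on cycles

Let $\Pi_w$ project on the $d_w=\binom Nw$ strings of weight $w$. For $1\le w<n$, put

$$m_w=1+\lfloor d_n/(nd_w)\rfloor.$$

Choose a permutation $U$ of the strings in which each string of such a weight $w$ lies on a cycle of length $m_w$ whose other members have weight $n$. This is possible because $\sum_w(m_w-1)d_w\le d_n$. All remaining strings are fixed. We take

$$H=\Omega\,(U+U^\dagger).$$

The vacuum is stationary. The strings of weight at most $n$ span an invariant subspace, to which we restrict all operators.

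Let $R_w$ project on the cycles through strings of weight $w$. On a cycle of length $m$, each eigenspace of $U+U^\dagger$ is spanned by at most two Fourier modes. With respect to these eigenspaces, the block-diagonal part of the projector on one string is at most $2/m$. Its off-diagonal part is a commutator with $U+U^\dagger$. There is therefore a Hermitian $Y_w$, independent of $\Omega$, with

$$\Pi_w+i[U+U^\dagger,Y_w]\le\frac2{m_w}R_w .\tag{7}$$

Define $f_0=1$, $f_w=2nf_{w-1}/m_w$, and

$$F_0=\Pi_0+\sum_{w=1}^{n-1}f_wR_w,\qquad F=F_0+\frac n\Omega\sum_{w=1}^{n-1}f_{w-1}Y_w .$$

The operator $F_0$ is diagonal, commutes with $H$, and equals $f_w$ on strings of weight $w<n$. Hence

$$\mathcal L^*F_0\le n\sum_{w=1}^nf_{w-1}\Pi_w-\sum_{w=1}^{n-1}f_wR_w.$$

By Eq. (7) and the recursion for $f_w$, all terms with $w<n$ cancel in the bound for $F$. At fixed $N$ we are left with

$$\mathcal L^*F\le nf_{n-1}+O(1/\Omega).$$

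Start from a string of weight $n-1$. Since $\Pi_0\le F_0=F+O(1/\Omega)$, for $\Omega$ large enough the vacuum population at time $t$ is at most $Nf_{n-1}(1+t)$. Comparing this state with the vacuum gives

$$\eta(e^{t\mathcal L})\ge1-Nf_{n-1}(1+t).$$

It remains to estimate $f_{n-1}\le\prod_{w=1}^{n-1}2n^2d_w/d_n$. We use $d_n\ge2^N/(N+1)$ and $\ln d_w\le N\mathsf h(w/N)$, where $\mathsf h$ is the binary entropy in nats. This function increases on $[0,1/2]$, and its integral there is $1/4$. Thus

$$\ln f_{n-1}\le\frac{N^2}4-\frac{N^2}2\ln2+O(N\ln N).$$

This proves the first lower bound of Theorem 3. $\blacksquare$

### B.2 Few-body interactions

We simulate $H$ with a circuit clock and a perturbative gadget, both standard tools [15]. The auxiliary spins stay arbitrarily close to the vacuum, where loss does not act.

Order the strings by weight and then lexicographically. Cleve and DiVincenzo [16] give a reversible circuit that replaces a string by its position in this order. It uses $O(N^3)$ gates on at most three bits, and $O(N)$ work bits that start and end at zero.

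In these coordinates each weight occupies an interval $I_w$. For each $w$ with $m_w>1$, reserve an interval $I'_w\subset I_n$ of length $(m_w-1)d_w$, disjoint from the others. Let $U$ translate $I_w$ onto the first $d_w$ points of $I'_w$, the last $d_w$ points of $I'_w$ onto $I_w$, and the rest of $I'_w$ forward by $d_w$.

This $U$ has the required cycles and is an exchange of $O(N)$ intervals. To compute it reversibly, record the interval by comparisons with constants, add its offset, and erase the record by comparisons with the endpoints of the image intervals. Hence $U$ is implemented by a circuit $U_M\cdots U_1$ of gates on at most three bits, with $O(N)$ work bits restored to zero. We may assume $3\le M\le N^p$ for an absolute integer $p$.

Add $pN$ clock spins and one further spin $\star$. Let $S_1,\dots,S_{M-1}$ be distinct sets, each consisting of $\star$ and $p$ clock spins, and let $S_0=S_M=\emptyset$. Define

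$$H_\epsilon=-\Omega\,\epsilon^{-M}\Big[\sigma_\star^\dagger\sigma_\star-\epsilon\sum_{j=1}^M\big(U_j\otimes\sigma_{S_j}^\dagger\sigma_{S_{j-1}}+\mathrm{h.c.}\big)\Big].$$

Each term acts on at most $q=2p+4$ spins. The span of the clock states $|j\rangle=\sigma_{S_j}^\dagger|0\rangle$ is invariant, and $\sigma_{S_j}^\dagger\sigma_{S_{j-1}}$ acts on it as $|j\rangle\langle j-1|$.

Let $U\xi=e^{i\varphi}\xi$. The vectors $U_j\cdots U_1(\xi\otimes|0\rangle)\otimes|j\rangle$ with $0\le j<M$ span an invariant subspace. On it the bracket is a ring with site energies $0,1,\dots,1$, hopping $-\epsilon$ and flux $\varphi$. Its characteristic polynomial is

$$\chi(E,\epsilon)-2\epsilon^M\cos\varphi,$$

where $\chi$ is independent of $\varphi$ and $\chi(E,0)=-E(1-E)^{M-1}$. By the implicit function theorem, the eigenvalue near zero is $E_0(\epsilon)-2\epsilon^M\cos\varphi+o(\epsilon^M)$, with $E_0$ independent of $\varphi$. Its eigenvector tends to the vector with $j=0$.

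Collect these eigenvectors over an orthonormal eigenbasis of $U$. This gives isometries $V_\epsilon\to V_0$, where $V_0$ appends the vacuum of all auxiliary spins. After subtracting a constant from $H_\epsilon$, we have $H_\epsilon V_\epsilon-V_\epsilon H\to0$. Appending vacuum spins intertwines the loss dissipators, so

$$\mathcal L_\epsilon(V_\epsilon\rho V_\epsilon^\dagger)-V_\epsilon\mathcal L(\rho)V_\epsilon^\dagger\to0$$

uniformly over states. By Duhamel's formula and trace-norm contractivity, the two evolutions differ by at most $t\cdot o(1)$.

For small enough $\epsilon$, the lifetime bound of Sec. B.1 therefore holds for $H_\epsilon$, which acts on $O(N)$ spins. Padding with idle spins completes the proof of Theorem 3. $\blacksquare$

## Appendix C: Proof of the quantum memory bound

### C.1 Code and levels

Let $n=60a$, $r=14^{60}$ and $b=2r$. We use $n$ blocks of $b$ spins and a counter of $a$ spins. Take the largest integer $a$ that fits and leave the remaining spins idle, as part of $\mathsf G$. We may then assume $N=bn+a$.

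By the quantum Gilbert–Varshamov bound [17], stabilizer codes of relative distance $x$ exist asymptotically at every rate below $1-\mathsf h_2(x)-x\log_23$, where $\mathsf h_2$ is the binary entropy in bits. For large $a$ there is thus a code $\mathsf L$ on $n$ qubits with at least $n/3$ logical qubits and distance greater than $6a$.

Identify the one-excitation subspace of each block with $\mathbb C^2\otimes\mathbb C^r$. This is the dual-rail conversion of loss into erasure [18], with an added label. Let

$$\mathcal C=\mathsf L\otimes(\mathbb C^r)^{\otimes n}.$$

If an operator acts on at most $6a$ blocks, its compression to $\mathcal C$ acts trivially on $\mathsf L$. To see this, compress it to the one-excitation subspaces and expand it in Pauli operators times label operators.

A *word* is a product of operators $\sigma_i$ and $\sigma_i^\dagger$ on block spins. For $u\in\mathbb Z$ and $g\ge0$, let $V_{u,g}$ be spanned by the images of $\mathcal C$ under words with at most $g$ raising factors and exactly $u$ more lowering than raising factors. Its vectors have $n-u$ excitations, and

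$$\sigma_iV_{u,g}\subseteq V_{u+1,g},\qquad\sigma_i^\dagger V_{u,g}\subseteq V_{u-1,g+1}.\tag{8}$$

Put $V_{u,-1}=0$ and $W_{u,g}=V_{u,g}\ominus V_{u,g-1}$. Words span the full matrix algebra, so the spaces $W_{u,g}$ form an orthogonal decomposition of the block Hilbert space.

On $W_{u,g}$ tensored with the counter states of weight $w$, define the *level*

$$\hat\ell=|u-a|+bg+w .$$

We use three kinds of projectors:

- $\Pi_\ell$ projects on level $\ell$;
- $P$ projects on the levels $\ell<2a$;
- $Q$ projects on the states with $u\ge a$, which we call *exposed*.

They commute with each other and with $\Gamma$. By Eq. (8), a loss on any spin lowers the level of an unexposed state by at least one, and raises that of an exposed state by at most one. A gain raises the level by at most $b+1$.

The first part of the next lemma is the usual subsystem form of error correction [19]. The second part is the dimension gap that we exploit.

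**Lemma 2**: *The range of $P$ factorizes as $\mathsf L\otimes\mathsf G$, in such a way that $P\Pi_\ell$, $PQ$, $P\Gamma$ and all $P\sigma_iP$ act only on $\mathsf G$. For $\ell<2a$, the range of $Q\Pi_\ell$ is $\mathsf L\otimes\mathsf G_\ell$ with $\dim\mathsf G_\ell\le2^{-n}r^n$.*

*Proof:* Let $\mathcal V$ be spanned by the vectors $E\xi$, where $\xi\in\mathcal C$ and $E$ is a word of length at most $3a$. For a unitary $X$ on $\mathsf L$, set $\bar XE\xi=E(X\otimes1)\xi$.

For two such words, the compression of $E^\dagger E'$ to $\mathcal C$ commutes with $X\otimes1$. The prescription therefore preserves inner products and is well defined. It extends linearly to a unital $*$-representation on $\mathcal V$ of the operators on $\mathsf L$. We let it act trivially on the counter.

At levels below $2a$, the words defining $V_{u,g}$ have length at most

$$u+2g\le a+|u-a|+bg<3a.$$

Thus $\bar X$ preserves $V_{u,g}$ and $V_{u,g-1}$, hence also $W_{u,g}$. On these spaces it commutes with one further jump. The listed operators consequently commute with the representation, which gives the factorization.

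An exposed vector of level below $2a$ is a combination of strings with at most $n-a$ singly occupied blocks and at most $2a/b$ multiply occupied blocks. Each block is empty, singly occupied or multiply occupied. Including the counter, the number of such strings is at most

$$3^n\cdot(2r)^{n-a}\cdot2^{2a}\cdot2^a=6^n4^ar^{n-a}\le7^nr^{n-a}=2^{-n}r^n .\qquad\blacksquare$$

### C.2 Hamiltonian

Set $m=2^n$ and

$$z=\min\big\{m^{1/2},\ (J/8)^{1/2},\ \nu^{-1/(b+2)}\big\}.$$

If $\mu_0$ is large enough, then $z\ge56(b+1)$ and $\ln z\ge c'\mu$ for an absolute constant $c'>0$.

On $\mathbb C^m$, let $v$ be the uniform unit vector and let $D=\mathrm{diag}(1/m,2/m,\dots,1)$. Define a Hermitian matrix $y$ by $y_{jk}=i/(j-k)$ for $j\ne k$ and $y_{jj}=0$. Hilbert's inequality [20] states that $\|y\|\le\pi$. Direct calculation gives

$$i[D,y]=\frac1m-|v\rangle\langle v|.\tag{9}$$

For $a\le\ell<2a$, tensor $\mathcal C$ with one counter string of weight $\ell-a$. The result is an unexposed subspace $\mathsf L\otimes\mathsf S_\ell$ of level $\ell$, with $\dim\mathsf S_\ell=r^n$.

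By Lemma 2, there is an isometry $U_\ell:\mathsf G_\ell\otimes\mathbb C^m\to\mathsf G_\ell\oplus\mathsf S_\ell$ with $U_\ell(\xi\otimes v)=\xi$. Define

$$H=8z^2N\sum_{\ell=a}^{2a-1}1_{\mathsf L}\otimes U_\ell(1\otimes D)U_\ell^\dagger,\qquad Y=\sum_{\ell=a}^{2a-1}1_{\mathsf L}\otimes U_\ell(1\otimes y)U_\ell^\dagger .$$

Both operators vanish outside the range of $P$ and commute with $\hat\ell$. They satisfy $\|H\|\le JN$ and $\|Y\|\le\pi$. With $Q'=Q\sum_{\ell=a}^{2a-1}\Pi_\ell$, Eq. (9) implies

$$i[H,Y]\le8z^2N\,(1/m-Q').\tag{10}$$

We take $\omega$ to be any state on $\mathsf S_a$.

### C.3 Lifetime

**Lemma 3**: *The operator $F=z^{\hat\ell}(1+Y/z)$ satisfies $0\le F\le2z^{\hat\ell}$ and $P\mathcal L^*(F)P\le8Nz^aP$.*

*Proof:* The first claim follows from $\|Y\|\le\pi<z$.

Suppose that a contraction $B$ raises the level by at most $j$. Write $B=\sum_{k\le j}B_k$, where $B_k=\sum_\ell\Pi_{\ell+k}B\Pi_\ell$ has norm at most one. Since $z\ge4$,

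$$\|z^{\hat\ell/2}Bz^{-\hat\ell/2}\|\le\sum_{k\le j}z^{k/2}\le2z^{j/2}.$$

Apply this to $\sigma_i(1-Q)$, $\sigma_iQ$ and $\sigma_i^\dagger$, with $j=-1$, $1$ and $b+1$ respectively. The operator $\sigma_i^\dagger z^{\hat\ell}\sigma_i$ conserves the number of block excitations, so it commutes with $Q$ and there are no cross terms. We obtain

$$\sum_i\sigma_i^\dagger F\sigma_i\le8Nz^{\hat\ell}\,(1/z+zQ),\qquad\nu\sum_i\sigma_iF\sigma_i^\dagger\le8N\nu z^{b+1}z^{\hat\ell}\le8Nz^{\hat\ell}/z .$$

Equation (10) and $z^2\le m$ give

$$i[H,F]\le8Nz^{\hat\ell}\,(1/z-zQ').$$

Since $\Gamma$ and $Y$ commute with $\hat\ell$, we also have

$$-\tfrac12\{\Gamma,F\}\le z^{\hat\ell}\,(\pi N/z-\Gamma).$$

Adding the four estimates yields

$$\mathcal L^*F\le Nz^{\hat\ell}\Big[\frac{28}z-\frac\Gamma N+8z(Q-Q')\Big].$$

On the range of $P$ we have $u<3a$. There $\Gamma\ge n/2$, and so $\Gamma/N\ge1/(2b+2)\ge28/z$. Finally, $P(Q-Q')$ is supported on levels at most $a-1$, which gives the claim. $\blacksquare$

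We can now prove Theorem 4. First take $H_L=0$. Let $\rho'_t$ be the evolution in which every jump operator $B$ is replaced by $PB$, with $G$ unchanged. Since $G$ commutes with $P$, this subnormalized state stays in the range of $P$. Put $p_t=1-\mathrm{Tr}\,\rho'_t$.

The operator $F$ commutes with $P$ and is at least $z^{2a}$ on the range of $1-P$. Lemma 3 therefore gives

$$\frac d{dt}\big(\mathrm{Tr}\,F\rho'_t+z^{2a}p_t\big)\le\mathrm{Tr}\,\rho'_t\,\mathcal L^*F\le8Nz^a .$$

Initially $p_0=0$ and $\mathrm{Tr}\,F\rho'_0\le2z^a$. Since $a$ is proportional to $N$ and $\ln z\ge c'\mu$, for large $\mu_0$ we conclude that

$$p_t\le(2+8Nt)\,z^{-a}\le(1+t)\,e^{-cN\mu}.\tag{11}$$

To compare with the true evolution we must keep track of coherences, because a jump can create a superposition of states inside and outside the range of $P$. We do this on the space of jump records.

Let $K_\alpha$ be the Kraus operators of the jump expansion of $\Phi_t$, now including $H_L$, where $\alpha$ lists the jumps and their times. Let $K'_\alpha$ be the same operators with $P$ inserted after each jump. Integrals over $\alpha$ include the sum over jump labels. By Lemma 2,

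$$K'_\alpha P=U_t\otimes k_\alpha,\tag{12}$$

where $U_t$ is the noiseless logical propagator and $k_\alpha$ is independent of $H_L$. In particular, Eq. (11) holds for every drive and every logical state, and $p_t$ depends on neither.

Take $\omega$ pure, and let $\xi$ be an encoded unit vector, possibly entangled with a reference system. Consider

$$X_t=\int K_\alpha|\xi\rangle\langle\xi|K_\alpha'^\dagger\,d\alpha .$$

It satisfies $X_t=X_tP$ and $\dot X_t=GX_t+X_tG^\dagger+\sum_BBX_tB^\dagger P$. The state $\rho_t'$ obeys the same equation except for the term $\sum_B(1-P)B\rho'_tB^\dagger P$. By the Cauchy–Schwarz inequality, this term has trace norm at most $\sqrt{N\dot p_t}$.

The evolution of $X_t$ is a trace-norm contraction. This again follows from the Cauchy–Schwarz inequality, applied to rank-one operators. Duhamel's formula gives

$$\|X_t-\rho'_t\|_1\le\int_0^t\sqrt{N\dot p_s}\,ds\le\sqrt{Ntp_t}.$$

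Expanding the square, we find

$$\int\|K_\alpha\xi-K'_\alpha\xi\|^2d\alpha\le\beta_t:=p_t+2\sqrt{Ntp_t}.\tag{13}$$

Let $\mathcal R_0$ measure $P$, trace out $\mathsf G$ if the outcome is positive, and output a fixed state otherwise. By Eq. (12), it maps the truncated evolution to $(1-p_t)\,\mathcal U_t$. By Eq. (13), the channel $\mathcal N_t=\mathcal R_0\Phi_t(\,\cdot\otimes\omega)$ satisfies

$$\|\mathcal N_t-\mathcal U_t\|_\diamond\le p_t+2\sqrt{\beta_t}\le(1+t)\,e^{-c_1N\mu}\tag{14}$$

for an absolute constant $c_1>0$ and large $\mu_0$.

It remains to put this in the form stated in Theorem 4. Let $d_L=\dim\mathsf L$, let $\mathcal T$ be the completely depolarizing channel on $\mathsf L$, and set

$$\theta=e^{-c_1N\mu/4},\qquad\mathcal R=\big[(1-\theta)\,\mathrm{id}+\theta\,\mathcal T\big]\mathcal R_0.$$

Then

$$\mathcal R\Phi_t(\,\cdot\otimes\omega)-(1-\theta)\,\mathcal U_t=(1-\theta)(\mathcal N_t-\mathcal U_t)+\theta\,\mathcal T .$$

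The normalized Choi matrix of $\theta\mathcal T$ is $\theta/d_L^2$ times the identity. If $1+t\le1/\theta$, Eq. (14) bounds the norm of the normalized Choi matrix of $\mathcal N_t-\mathcal U_t$ by $\theta^3$. For large $\mu_0$ we have $\theta^2\le4^{-N}\le d_L^{-2}$, so the difference above is completely positive.

The decomposition in Theorem 4 therefore holds with error weight $\theta$ when $1+t\le1/\theta$. At later times it holds trivially with weight $1$. In both cases the weight is at most $(1+t)\,e^{-c_1N\mu/4}$. $\blacksquare$

## References

[1] F. Verstraete, M. M. Wolf and J. I. Cirac, Nat. Phys. **5**, 633 (2009).

[2] K. Fujii and K. Nakajima, Phys. Rev. Applied **8**, 024030 (2017).

[3] J. Chen and H. I. Nurdin, "Learning nonlinear input-output maps with dissipative quantum systems", arXiv:1901.01653.

[4] A. Sannia, R. Martínez-Peña, M. C. Soriano, G. L. Giorgi and R. Zambrini, "Dissipation as a resource for Quantum Reservoir Computing", Quantum **8**, 1291 (2024).

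[5] F. Pastawski, A. Kay, N. Schuch and I. Cirac, "How long can a quantum memory withstand depolarizing noise?", arXiv:0904.4861.

[6] M. Ben-Or, D. Gottesman and A. Hassidim, "Quantum refrigerator", arXiv:1301.1995.

[7] O. Fawzi, A. Müller-Hermes and A. Shayeghi, "A lower bound on the space overhead of fault-tolerant quantum computation", arXiv:2202.00119.

[8] M. Baumann, J. Stein and C. Linnhoff-Popien, "The fundamental memory ceiling of noisy quantum reservoirs", arXiv:2610.26228.

[9] A. Müller-Hermes, D. Reeb and M. M. Wolf, "Quantum subdivision capacities and continuous-time quantum coding", arXiv:1310.2856.

[10] O. Shtanko, Y.-J. Liu, S. Lieu, A. V. Gorshkov and V. V. Albert, "Bounds on autonomous quantum error correction", arXiv:2308.16233.

[11] L. H. Wolff, D. Malz and R. Trivedi, "Contractivity of time-dependent driven-dissipative systems", arXiv:2602.16067 (version of October 2026).

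[12] J. Moser, Commun. Pure Appl. Math. **17**, 101 (1964).

[13] T. Cubitt, M. Kastoryano, A. Montanaro and K. Temme, J. Math. Phys. **56**, 102204 (2015).

[14] A. Montanaro and T. J. Osborne, "Quantum boolean functions", Chicago J. Theor. Comput. Sci. (2010); C. King, Commun. Math. Phys. **328**, 285 (2014).

[15] J. Kempe, A. Kitaev and O. Regev, SIAM J. Comput. **35**, 1070 (2006).

[16] R. Cleve and D. P. DiVincenzo, "Schumacher's quantum data compression as a quantum computation", Phys. Rev. A **54**, 2636 (1996).

[17] A. R. Calderbank, E. M. Rains, P. W. Shor and N. J. A. Sloane, Phys. Rev. Lett. **78**, 405 (1997).

[18] R. Duan, M. Grassl, Z. Ji and B. Zeng, "Multi-error-correcting amplitude damping codes", Proc. IEEE ISIT (2010).

[19] E. Knill, R. Laflamme and L. Viola, Phys. Rev. Lett. **84**, 2525 (2000).

[20] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality", J. London Math. Soc. (2) **8**, 73 (1974).
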